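\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\sT}{^{*\mathrm T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{_{\mathrm{op}}}
\newcommand{\cL}{\mathcal L}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}

\title{Consistency of Generalized Co-sparse Factor Regression:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized co-sparse factor regression (GOFAR) relates outcomes of mixed types
to predictors through a sparse low-rank matrix, whose unit-rank components are
fitted sequentially or in parallel. The main theorem of Mishra, Dey, Chen and
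Chen asserts that both procedures are $\sqrt n$-consistent. We prove the
parallel assertion under the original assumptions, for every global minimizer,
by a single comparison of objective values. The sequential assertion is false as
stated, and we give counterexamples to both of its conclusions. As a guarantee
over designs and parameters, it holds exactly when the outcomes are Gaussian
with a common variance, and then requires a rate condition on the design. We
prove that case by the same comparison. A change of offset makes sequential
extraction $\sqrt n$-consistent under the original assumptions alone.
\end{abstract}

\section{Introduction}

Many studies record continuous, binary and count outcomes on the same subjects,
together with a long list of predictors. A low-rank coefficient matrix lets the
outcomes share a few latent factors, and sparse singular vectors show which
variables each factor involves. Fitting all the sparse factors at once is hard,
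so they are often fitted one at a time. One then needs to know that each
unit-rank fit recovers the component it is aimed at.

For squared error loss this question is well studied. \citet{ccs} isolated each
component by subtracting initial estimates of the others, and \citet{mdc}
extracted the components from successive residuals. \citet{cdxz} obtained
high-dimensional error bounds for the global minimizers of both schemes, using
orthogonality and the singular value gaps to control the components not yet
fitted. More recent work treats error propagation \citep{vlk} and parallel
deflation \citep{slk} in linear low-rank regression.

For exponential family outcomes, reduced-rank models were developed by
\citet{yh} and \citet{luo}. \citet{gofar}, cited below as MDCC, added
co-sparsity and proposed a sequential procedure, GOFAR(S), and a parallel one,
GOFAR(P). Their Theorem~4.1 states that both are $\sqrt n$-consistent. The proof
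expands the objective in the singular vectors on a shrinking neighborhood, and
it takes the bounds on the penalty and the positivity of a quadratic form from
the proofs in \citet{mdc}.

We give a shorter, self-contained argument. It does not prove the whole
statement of MDCC, because \emph{the sequential half of that statement is
false}. We prove the parallel half in full, determine the outcome families for
which the sequential half holds, and repair the procedure for the others.

The argument compares the objective at the estimate with its value at the true
component. This ``basic inequality'' is standard in penalized estimation
\citep{bvdg}, and \citet{cdxz} is the closest earlier analysis of deflation that
we know. Two observations keep it short here. First, the true component is
feasible, so one can work with matrices throughout and read off the singular
vectors at the end. Second, the Taylor remainder of the likelihood is the
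cumulant generating function of the noise. The assumed tail bound therefore
controls the cost of an inexact offset.

Sections~\ref{sec:model} and~\ref{sec:proc} describe the model and the
procedures. Section~\ref{sec:theory} states the results, and
Section~\ref{sec:disc} discusses their scope. Complete proofs follow in the
Supplementary Material.

\section{Generalized Co-Sparse Factor Regression}\label{sec:model}

Let $Y\in\bbR^{n\times q}$ hold the outcomes, $X\in\bbR^{n\times p}$ the
predictors, and $Z\in\bbR^{n\times p_z}$ the control variables, including an
intercept. The rows $(x_i,z_i)$ are the first $n$ terms of one sequence, and
$p,q,p_z$ are fixed. As in Section~4 of MDCC, the dispersions equal one and the
external offset is zero. Given the design, the $y_{ij}$ are independent with
densities $\exp\{y\theta^*_{ij}-b_j(\theta^*_{ij})+c_j(y)\}$, where
\[
 \Theta^*=[\theta^*_{ij}]=XC^*+Z\beta^*.
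\]
Each $b_j$ is the cumulant function of a nondegenerate family and is finite on
$\bbR$, so it is smooth with $b_j''>0$. Put $B'(\Theta)=[b_j'(\theta_{ij})]$ and
$E=[e_{ij}]=Y-B'(\Theta^*)$. Up to a constant, the negative log-likelihood is
\[
 \cL(\Theta)=\sum_{i,j}\{b_j(\theta_{ij})-y_{ij}\theta_{ij}\}.
\]

With $\Gamma_1$ the limit of $X\T X/n$, the coefficient matrix is decomposed as
\[
 C^*=\sum_{k=1}^{r^*}C_k^*,\qquad C_k^*=u_k^*v_k\sT,\qquad
 u_k\sT\Gamma_1u_l^*=v_k\sT v_l^*=0\quad(k\ne l).
\]
One nonzero entry of $v_k^*$, with index $\ell_k$, is normalized to one. Set
$d_k^*=(u_k\sT\Gamma_1u_k^*)(v_k\sT v_k^*)$, and let $C_k^*=0$ for $k>r^*$.

We write $\ip{A}{A'}=\operatorname{tr}(A\T A')$. The Frobenius, operator and
entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|\op$ and $\|\cdot\|_1$.

\section{Divide-and-Conquer Estimation Procedures}\label{sec:proc}

\subsection{Unit-Rank Estimation}

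Fix $r\ge r^*$ and initial estimates $\wt C_1,\dots,\wt C_r$. Step $k$ returns a
minimizer $(\wh C_k,\wh\beta^{(k)})$ of
\begin{equation}\label{eq:obj}
 F_k(C,\beta)=\cL(XS_k+XC+Z\beta)+\rho_k(C)
 \quad\text{subject to }\operatorname{rank}(C)\le1.
\end{equation}
Here $XS_k$ is an offset, and $\rho_k$ is the adaptive elastic net penalty
\[
 \rho_k(C)=\lambda_k^{(n)}\{\alpha\|W_k\circ C\|_1+(1-\alpha)\|C\|^2\},
 \qquad W_k=|\wt C_k|^{-\gamma}\ \text{entrywise},
\]
with $0<\alpha\le1$ and $\gamma\ge0$ fixed. An infinite weight constrains the
corresponding entry to be zero. For $k\le r^*$ we write
$\wh C_k=\wh u_k\wh v_k\T$, with entry $\ell_k$ of $\wh v_k$ equal to one. For
every $k$ we put $\wh d_k=\|X\wh C_k\|^2/n$, which agrees with the definition in
the theorem of MDCC.

\subsection{Sequential and Parallel Extraction}

The procedures differ only in their offsets:
\begin{align*}
 \text{GOFAR(S):}\quad &S_k=\textstyle\sum_{l<k}\wh C_l,\\
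 \text{GOFAR(P):}\quad &S_k=\textstyle\sum_{l\ne k}\wt C_l,\\
 \text{GOFAR(S+):}\quad &S_k=\textstyle\sum_{l<k}\wh C_l+\sum_{l>k}\wt C_l.
\end{align*}
The first two are those of MDCC. The third, which is the usual Gauss--Seidel
form of the parallel scheme, is our repair of the first. If GOFAR(S) is stopped
at a zero component, the later components are set to zero.

\section{Theoretical Properties}\label{sec:theory}

The assumptions of MDCC are as follows. Expectations are conditional on the
design.
\begin{itemize}
\item[\textbf{A1.}] The errors are independent, centered and uniformly
sub-exponential: for some $\sigma,t_0>0$,
$\log\bbE\exp(te_{ij})\le\sigma^2t^2/2$ whenever $|t|<t_0$.
\item[\textbf{A2.}] Almost surely, $X\T X/n\to\Gamma_1$, $Z\T Z/n\to\Gamma_2$
and $X\T Z/n\to0$, with $\Gamma_1,\Gamma_2$ fixed and positive definite.
\item[\textbf{A3.}] $d_1^*>\dots>d_{r^*}^*>0$.
\item[\textbf{A4.}] There is $\gamma^l>0$ with $b_j''(\theta)\ge\gamma^l$ for
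all $j$ and $\theta$.
\item[\textbf{A5.}] $\|\wt C_k-C_k^*\|=O_p(n^{-1/2})$ for $k=1,\dots,r$.
\end{itemize}
MDCC write A4 as an infimum over $(C,\beta)$, which is the same condition
because $Z$ contains an intercept. For GOFAR(S) only, we also need a rate.
\begin{itemize}
\item[\textbf{A6.}] For $1\le k<l\le r^*$, both $Z\T Xu_l^*$ and
$u_k\sT X\T Xu_l^*$ are $O_p(\sqrt n)$.
\end{itemize}
The proof in MDCC treats these quantities as exactly zero. Under A2, condition
A6 holds for independent, identically distributed rows with finite fourth
moments.

\begin{theorem}\label{th:main}
Assume A1--A5 and $\lambda_k^{(n)}=O(\sqrt n)$ for each $k$. Consider either
\begin{itemize}
\item[(a)] GOFAR(P), GOFAR(S+), or GOFAR(S) with $r^*=1$; or
\item[(b)] GOFAR(S), where A6 holds and $b_1'',\dots,b_q''$ all equal one
constant, that is, the outcomes are Gaussian with a common variance.
\end{itemize}
Then \eqref{eq:obj} has a minimizer with probability tending to one, and every
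choice of minimizers satisfies
\begin{itemize}
\item[i.] $\|\wh u_k-u_k^*\|+\|\wh v_k-v_k^*\|+\|\wh\beta^{(k)}-\beta^*\|
=O_p(n^{-1/2})$ for $k\le r^*$;
\item[ii.] $\wh d_k=O_p(n^{-1})$ and $\|\wh\beta^{(k)}-\beta^*\|=O_p(n^{-1/2})$
for $r^*<k\le r$.
\end{itemize}
\end{theorem}

Theorem~4.1 of MDCC asserts conclusion~i, and $\wh d_k=O_p(n^{-1/2})$ for
$k>r^*$, for both of their procedures under A1--A5 and convergence of
$\lambda_k^{(n)}/\sqrt n$. Their proof concerns the existence of a local
minimizer with these rates. A global minimizer is also a local one, so part~(a)
contains the parallel assertion on either reading.

Assumption A4 excludes Bernoulli and Poisson outcomes. The same proof covers
them when the design is bounded.

\begin{corollary}\label{cor}
If the rows $(x_i,z_i)$ are bounded by a constant, Theorem~\ref{th:main}(a)
holds without A4.
\end{corollary}

The next theorem shows that neither restriction in part~(b) can be removed.

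\begin{theorem}\label{th:neg}
The following statements concern GOFAR(S).
\begin{itemize}
\item[(a)] Let $p,q\ge2$, and suppose $b_1'',\dots,b_q''$ do not all equal one
constant. There are a bounded design and a parameter with $r^*=2$ that satisfy
A1--A3 and A6 and have the following property. For any initial estimates
satisfying A5 and any $\lambda_1^{(n)}=O(\sqrt n)$, no sequence of local
minimizers of $F_1$ has $\wh C_1\to C_1^*$ in probability.
\item[(b)] There is a model with $r^*=2$ and $p=q=r=3$, satisfying A1--A4 and
A6, in which the minimizers with $\lambda_k^{(n)}=0$ have $\liminf_n\wh d_3>0$
almost surely.
\item[(c)] For Gaussian outcomes with a common variance, under A1--A3 and with
$\lambda_k^{(n)}=0$, conclusion~i of Theorem~\ref{th:main} implies A6. Moreover,
A6 does not follow from A1--A5.
\end{itemize}
\end{theorem}

To contradict the theorem of MDCC, part~(a) must be applied to a family that
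satisfies A4. One such family has
\begin{equation}\label{eq:family}
 b(\theta)=\theta^2/2+\log\cosh\theta,\qquad 1<b''\le2.
\end{equation}
It is the law of a $N(\theta,1)$ variable plus an independent sign with mean
$\tanh\theta$. Part~(a) also applies to Bernoulli, Poisson and mixed outcomes.

The error in MDCC is in Section~1.6 of their supplement. With
$\Theta_1^*=XC_1^*+Z\beta^*$, they infer from A4 that
\[
 \ip{B'(\Theta_1^*)-B'(\Theta^*)}{H}\ge\gamma^l\ip{\Theta_1^*-\Theta^*}{H},
 \qquad H=\wh\Theta_1-\Theta_1^*.
\]
Strong convexity gives this for $H=\Theta_1^*-\Theta^*$. It does not give it in
an arbitrary direction, since both sides change sign with $H$. Their proof for
GOFAR(P) uses the same step, and ours avoids it.

MDCC introduce A5 for a rank-$r$ initial estimator. Imposing it instead on the
unpenalized unit-rank fits that initialize GOFAR(S) would assume the claimed
consistency of $\wh C_k$ at $\lambda_k^{(n)}=0$. By Theorem~\ref{th:neg}(a),
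those fits need not be consistent.

\section{Discussion}\label{sec:disc}

A unit-rank step is consistent when its offset accounts for all the other
components. GOFAR(S) omits the later ones and relies on their orthogonality to
the current one. Orthogonality protects a least squares fit, but omitting even a
balanced covariate can bias a nonlinear regression \citep{gwp,nj}.
Theorem~\ref{th:neg}(a) is a low-rank instance of that known effect. GOFAR(S+)
avoids it using only the initial estimates already required by A5.

Theorem~\ref{th:neg} rules out a general guarantee for GOFAR(S); it does not say
that every non-Gaussian instance fails. Theorem~\ref{th:main} holds for any
feasible point whose objective value is at most that of $(C_k^*,\beta^*)$. We do
not address whether a given iterative algorithm finds such a point, nor do we
treat selection consistency.

\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
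\section*{Supplementary Material}

\subsection{Proof of Theorem~\ref{th:main}(a)}\label{s:a}

By A2, $[X,Z]$ eventually has full column rank, and then A4 makes $F_k$
coercive. As $F_k$ is lower semicontinuous on a closed feasible set, it has a
minimizer. Fix $k$ and put
\[
 H=X(\wh C_k-C_k^*)+Z(\wh\beta^{(k)}-\beta^*),\qquad h=\|H\|,\qquad
 N=X(S_k+C_k^*-C^*).
\]
By A2,
\begin{equation}\label{eq:norm}
 \|\wh C_k-C_k^*\|+\|\wh\beta^{(k)}-\beta^*\|\le O_p(n^{-1/2})\,h.
\end{equation}
It suffices to show that $h=O_p(1)$. For $k>r^*$ we have $C_k^*=0$, and
conclusion~ii follows. For $k\le r^*$, the vector $\wh u_k$ is column $\ell_k$
of $\wh C_k$, and $\wh v_k=\wh C_k\T\wh u_k/\|\wh u_k\|^2$. Both are smooth
functions of $\wh C_k$ near $C_k^*$, so conclusion~i follows.

\paragraph{The comparison.}
For any $M=[m_{ij}]$ we have $\cL(\Theta^*+M)-\cL(\Theta^*)=K(M)-\ip EM$, where
$K(M)=\sum_{i,j}K_{ij}(m_{ij})$ and
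\[
 K_{ij}(t)=b_j(\theta_{ij}^*+t)-b_j(\theta_{ij}^*)-tb_j'(\theta_{ij}^*)
 =\log\bbE\exp(te_{ij}).
\]
Apply A4 to the first expression and A1 to the second:
\begin{equation}\label{eq:K}
 K(M)\ge\tfrac12\gamma^l\|M\|^2\ \text{ for all }M,\qquad
 K(M)\le\tfrac12\sigma^2\|M\|^2\ \text{ if }\max_{i,j}|m_{ij}|<t_0.
\end{equation}
Since $(C_k^*,\beta^*)$ is feasible,
$F_k(\wh C_k,\wh\beta^{(k)})\le F_k(C_k^*,\beta^*)$. This is the first
inequality in
\begin{equation}\label{eq:basic}
 K(N+H)-K(N)\le\ip EH+\rho_k(C_k^*)-\rho_k(\wh C_k)\le O_p(1)\,h.
\end{equation}
For the second, let $\Pi$ project onto the column space of $[X,Z]$. Then
$\ip EH\le\|\Pi E\|h$, and $\bbE\|\Pi E\|^2\le\sigma^2(p+p_z)q$ by A1. Next, let
$\bar w$ be the largest weight on the support of $C_k^*$, with $\bar w=0$ if
$C_k^*=0$. By A5, $\bar w=O_p(1)$. Dropping the penalty on entries outside that
support and using \eqref{eq:norm}, we get
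\[
 \rho_k(C_k^*)-\rho_k(\wh C_k)
 \le\lambda_k^{(n)}(\bar w\sqrt{pq}+2\|C_k^*\|)\,\|\wh C_k-C_k^*\|
 \le O_p(1)\,h.
\]
Thus \eqref{eq:basic} holds for any offset.

\paragraph{The offset.}
Suppose that
\begin{equation}\label{eq:offset}
 \|S_k+C_k^*-C^*\|=O_p(n^{-1/2}).
\end{equation}
Then $\|N\|=O_p(1)$. By A2 the averages $n^{-1}\sum_{i\le n}\|x_i\|^2$ converge,
so $\|x_n\|^2/n\to0$ and $\max_{i\le n}\|x_i\|=o(\sqrt n)$ almost surely. The
entries of $N$ are therefore uniformly $o_p(1)$, and \eqref{eq:K} gives
$K(N)=O_p(1)$. Now \eqref{eq:K} and \eqref{eq:basic} yield
\[
 \tfrac12\gamma^l(h-\|N\|)^2\le K(N+H)\le O_p(1)(1+h),
\]
and hence $h=O_p(1)$.

For GOFAR(P), \eqref{eq:offset} follows from A5. For GOFAR(S+), and for GOFAR(S)
with $r^*=1$, it follows from A5 and \eqref{eq:norm} by induction on $k$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{th:main}(b)}\label{s:b}

The omitted components are controlled by a quantitative form of the
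Eckart--Young theorem. The idea of using orthogonality and the singular value
gap for this purpose is in \citet{mdc} and \citet{cdxz}.

\begin{lemma}\label{lem}
Let $A_0$ have rank one, and let $Q\T A_0=0$ and $QA_0\T=0$. Every $A$ of rank
at most one satisfies $2\|A_0\|\ip QA\le\|Q\|\op\|A-A_0\|^2$.
\end{lemma}

\begin{proof}
Write $A=suv\T$ and $A_0=s_0u_0v_0\T$ with unit vectors and $s,s_0\ge0$. Put
$\xi=u\T u_0$ and $\eta=v\T v_0$. Then
\[
 \ip QA=s(u-\xi u_0)\T Q(v-\eta v_0)
 \le s\|Q\|\op\sqrt{(1-\xi^2)(1-\eta^2)}\le s\|Q\|\op(1-\xi\eta),
\]
while $\|A-A_0\|^2=(s-s_0)^2+2ss_0(1-\xi\eta)$.
\end{proof}

We show that $h=O_p(1)$ by induction on $k$. Write $N=X\Delta-XR$, where
$R=\sum_{l>k}C_l^*$ and $\Delta=\sum_{l<k}(\wh C_l-C_l^*)=O_p(n^{-1/2})$. If
$k\ge r^*$, then $R=0$ and \eqref{eq:offset} holds, so Section~\ref{s:a}
applies.

Let $k<r^*$. Let $P$ project onto the column space of $T=[Z,Xu_k^*]$, and put
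$Q=(I-P)XR$. By A2, $T\T T/n$ has a positive definite limit, and by A6,
$T\T XR=O_p(\sqrt n)$. Hence $\|PXR\|=O_p(1)$, and so $\|N+Q\|=O_p(1)$. Here
$K(M)$ is a constant multiple of $\|M\|^2$, so \eqref{eq:basic} gives
\begin{equation}\label{eq:gauss}
 h^2\le-2\ip NH+O_p(1)\,h\le2\ip QH+O_p(1)\,h.
\end{equation}
Since $Q\T T=0$, we have $\ip QH=\ip Q{X\wh C_k}$. Also $Qv_k^*=0$, so
Lemma~\ref{lem} applies with $A_0=XC_k^*$:
\[
 2\ip QH\le\frac{\|XR\|\op}{\|XC_k^*\|}\,\|X(\wh C_k-C_k^*)\|^2
 \le\bigl\{(d_{k+1}^*/d_k^*)^{1/2}+o_p(1)\bigr\}h^2.
\]
The last step uses A2 twice. First, $\|XC_k^*\|^2/n\to d_k^*$ and
$\|XR\|\op^2/n\to\|R\T\Gamma_1R\|\op=d_{k+1}^*$. Second, by \eqref{eq:norm} and
$X\T Z=o(n)$, the cross term between the two summands of $H$ is $o_p(1)h^2$.
By A3, $d_{k+1}^*/d_k^*<1$, so \eqref{eq:gauss} gives $h=O_p(1)$.
\hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}

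Let the columns of $M$ lie in the column space of $[X,Z]$. For large $n$, A2 and
the bound on the rows keep the entries of $\Theta^*$ and $\Theta^*+M$ in a fixed
compact interval whenever $\|M\|\le\sqrt n$. For these $M$ we get
$K(M)\ge c_0\|M\|^2$ with a constant $c_0>0$. Convexity and $K(0)=0$ extend this
to
\[
 K(M)\ge c_0\|M\|\min(\|M\|,\sqrt n)
\]
without the restriction on $\|M\|$. In particular, $F_k$ is coercive on the
event $\|\Pi E\|<c_0\sqrt n$, whose probability tends to one.

The bound $K(N+H)\le O_p(1)(1+h)$ in Section~\ref{s:a} did not use A4. With
$m=\|N+H\|$, it gives $m\min(m,\sqrt n)\le O_p(1)(1+m)$. Thus
$\min(m,\sqrt n)=O_p(1)$, so $m$ and $h$ are $O_p(1)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:neg}}

Let $a_\pm=(1,\pm1,0,\dots,0)\T$, of length $p$ or $q$ as required. All the
examples have $Z=1_n$ and the co-sparse components
\begin{equation}\label{eq:example}
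 u_1^*=a_+,\quad v_1^*=a_+,\quad u_2^*=sa_-,\quad v_2^*=a_-,\qquad 0<s<1.
\end{equation}
In each, $\Gamma_1$ is a multiple of the identity, so the components are
orthogonal and A3 holds. The $\theta_{ij}^*$ are bounded, so A1 holds by
Taylor's theorem applied to $K_{ij}$.

\paragraph{Part (a).}
If $b_j''(\tau)=b_{j'}''(\tau')$ for all $j\ne j'$ and all $\tau,\tau'$, then the
$b_j''$ all equal one constant. So, after relabeling the outcomes, there are
$\tau_1,\tau_2$ with $b_1''(\tau_1)\ne b_2''(\tau_2)$. Put
\[
 g_j(s)=b_j'(\tau_j+2s)-b_j'(\tau_j-2s),\qquad j=1,2.
\]
Since $g_1'(0)\ne g_2'(0)$, we can fix $s\in(0,1)$ with $g_1(s)\ne g_2(s)$. For
the family \eqref{eq:family}, the values $\tau_1=0$, $\tau_2=1$, $s=1/2$ work.

Take $\beta^*=(\tau_1,\tau_2,0,\dots,0)$, and let the rows of $X$ cycle through
$\{-1,1\}^p$. Then $\Gamma_1=I$ and $X\T Z=O(1)$. Every row has
$(x_i\T a_+)(x_i\T a_-)=0$, so the two factors are exactly orthogonal in every
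sample. Thus A2 and A6 hold.

Suppose $(\wh C,\wh\beta)$ is a local minimizer of $F_1$ with probability
tending to one, and that $\wh C=[\wh c_{mj}]\to C_1^*$ in probability. Let
\[
 G=n^{-1}X\T\{B'(X\wh C+Z\wh\beta)-Y\}.
\]
We compute the limit of $a_-\T Ga_+$ in two ways.

First, the score equation for the $j$th intercept equates the average fitted
mean with the column mean $\bar y_j$. As $b_j'$ is increasing, it implies
$|\wh\beta_j-(b_j')^{-1}(\bar y_j)|\le\|\wh C\|_1$. The limit of $\bar y_j$ is a
finite average of values of $b_j'$, so it lies in the open interval
$b_j'(\bbR)$. Hence $\wh\beta=O_p(1)$. Since $X\T E/n=o_p(1)$,
\[
 G=n^{-1}X\T\{B'(XC_1^*+Z\wh\beta)-B'(\Theta^*)\}+o_p(1)=O_p(1).
\]
Only rows with $x_i\T a_-=\pm2$ contribute to $a_-\T Ga_+$, and each sign occurs
in a quarter of the rows of a cycle. On these rows $x_i\T C_1^*=0$, so the terms
$b_j'(\wh\beta_j)$ cancel over each cycle. Their true parameters are
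$(\theta^*_{i1},\theta^*_{i2})=(\tau_1\pm2s,\tau_2\mp2s)$. Therefore, in
probability,
\begin{equation}\label{eq:score}
 a_-\T Ga_+\to\tfrac12\{g_2(s)-g_1(s)\}\ne0.
\end{equation}

Second, multiplying a row or a column of $\wh C$ by $1+t$ preserves feasibility,
and the objective is differentiable in $t$ at zero. So every row and every
column of the matrix $[G_{mj}\wh c_{mj}+\pi_{mj}]$ sums to zero, where
\[
 \pi_{mj}=n^{-1}\lambda_1^{(n)}
 \{\alpha(W_1)_{mj}|\wh c_{mj}|+2(1-\alpha)\wh c_{mj}^{\,2}\}\ge0.
\]
For $j>2$ we have $\wh c_{mj}=o_p(1)$ for all $m$, and the column sum forces
$\pi_{mj}=o_p(1)$. For $m,j\le2$ we have $\wh c_{mj}\to1$, and A5 gives
$\pi_{mj}=o_p(1)$. The first two row sums now read $G_{m1}+G_{m2}=o_p(1)$ for
$m=1,2$. Subtracting them gives $a_-\T Ga_+=o_p(1)$, contrary to
\eqref{eq:score}.

\paragraph{Part (b).}
Let every $b_j$ be the even function $b$ in \eqref{eq:family}, and let
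$\beta^*=0$. Let the rows of $X$ cycle through the six signed coordinate vectors
of $\bbR^3$. Then A2, A4 and A6 hold. Almost surely $[X,Z]\T E/n\to0$, so
$3\cL(XC+Z\beta)/n$ converges uniformly on compact sets to
\[
 \sum_{m,j}\bigl\{\tfrac12b(c_{mj}+\beta_j)+\tfrac12b(c_{mj}-\beta_j)
 -b'(c_{mj}^*)c_{mj}\bigr\}.
\]
For each $C$ this is smallest at $\beta=0$, where it equals
$f(C)=\sum_{m,j}\{b(c_{mj})-b'(c^*_{mj})c_{mj}\}$. Every step attains a value
of $\cL$ at most $\cL(0)$, so by \eqref{eq:K} the estimates are almost surely
bounded. Let $(A_1,A_2,A_3)$ be a limit point of $(\wh C_1,\wh C_2,\wh C_3)$. By
the uniform convergence, $A_k$ minimizes $A\mapsto f(\sum_{l<k}A_l+A)$ over
matrices of rank at most one. It suffices to show that $A_3\ne0$ when $s$ is a
small enough constant.

The third row and column of $A_1$ vanish, since otherwise setting them to zero
would lower $f$. From $1\le b''\le2$ and $f(A_1)\le f(C_1^*)$ we get
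$\|A_1-C^*\|^2\le2\|C_2^*\|^2=8s^2$, so the other four entries are close to one.
Use their logarithms $w$ as coordinates. The rank constraint becomes linear, and
each term of $f$ has second derivative
\[
 b''(e^w)e^{2w}+\{b'(e^w)-b'(1\pm s)\}e^w,
\]
which is positive for small $w$ and $s$. Thus $A_1$ is unique for small $s$.

The problem is invariant under transposition, and under swapping the first two
rows together with the first two columns. A positive rank-one $2\times2$ matrix
with these symmetries is constant, so $A_1=tC_1^*$. Stationarity in $t$ gives
$2b'(t)=b'(1+s)+b'(1-s)$. As $b'$ is increasing and strictly concave on
$(0,\infty)$, we obtain $t<1$.

Hence $C^*-A_1=(1-t)C_1^*+C_2^*$ has rank two, and $A_1+A_2\ne C^*$. Correcting
one wrong entry of $A_1+A_2$ is a rank-one move that strictly lowers $f$, so
$A_3\ne0$. The same reasoning gives $A_2\ne0$, so the procedure does not stop
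early.

\paragraph{Part (c).}
Let $b_j''=c$, fix $k<r^*$, and use the notation of Section~\ref{s:b}. With
$\wh T=[Z,X\wh u_k]$, the normal equations for $\beta$ and $v$ are
\[
 \wh T\T\{c(H+X\Delta-XR)-\Pi E\}=0.
\]
Under conclusion~i, the matrices $H$, $X\Delta$, $\Pi E$ and $\wh T-T$ have norm
$O_p(1)$, while $\wh T$ and $XR$ have norm $O_p(\sqrt n)$. Hence
$T\T XR=O_p(\sqrt n)$. Multiplying on the right by $v_l^*$, for $k<l\le r^*$,
gives A6.

Finally, take Gaussian outcomes, the components \eqref{eq:example} and the
design of part~(a), and multiply $x_i$ by $1+i^{-1/4}$ whenever $x_{i1}>x_{i2}$.
Assumptions A1--A4 still hold, and A5 concerns only the initial estimates. But
$Z\T Xu_2^*$ is now of exact order $n^{3/4}$, so A6 fails. \hfill$\square$

\end{document}
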